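# A SHORT PROOF OF ORACLE EFFICIENCY FOR THE ADAPTIVE LASSO AND THE ADAPTIVE GROUP LASSO IN STATIONARY VECTOR AUTOREGRESSIONS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callot and Kock (2013) established the oracle property of the adaptive Lasso, and its groupwise version for the adaptive group Lasso, in stationary vector autoregressions of fixed dimension with i.i.d. errors and non-collinear regressors. We give one short proof of both theorems under the same conditions on the penalty sequence. The minimum of the objective function is compared with its value at two explicit points. The first comparison gives the exact zeros, and the second shows that the remaining coefficients are asymptotically equivalent to oracle least squares. No limiting objective function, preliminary rate of convergence or derivative of the penalty is used. The errors need only have finite second moments.

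*Key words:* Adaptive Lasso, Group Lasso, Oracle property, Vector autoregression, Partitioned regression.

*JEL classifications:* C13, C32.

## 1. Introduction

Penalized least squares has become a routine way of choosing among many candidate regressors. Much of its theory concerns the *oracle property* of Fan and Li (2001). This asks that the irrelevant coefficients be set to zero with probability tending to one, and that the others have the limiting distribution of least squares in the true model. Zou (2006) obtained this property by attaching data dependent weights to the Lasso of Tibshirani (1996), and Wang and Leng (2008) did the same for groups of coefficients.

Callot and Kock (2013) carried both results over to the stationary vector autoregression (VAR)

$$y_t=\sum_{i=1}^p B_i y_{t-i}+e_t, \tag{1}$$

in which the dimension $N$ and the lag length $p$ are fixed and the errors are i.i.d. Their proofs, like that of Zou (2006), pass to a limiting objective function which takes the value $+\infty$. They then invoke an epi-convergence theorem and finish with first order conditions. More elementary proofs of the oracle property are known. The shortest we know of follows the plan of Fan and Li (2001) and can be found, for the adaptive Lasso in linear regression, in Ghosh et al. (2026). It derives a rate of convergence, uses the rate to exclude the irrelevant variables, checks that the relevant coefficients are away from the kinks of the penalty, and then differentiates.

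In this paper we replace these stages by two inequalities. The rate is usually needed because deleting the irrelevant variables changes the fit by an amount that depends on the other estimated coefficients. We instead replace the irrelevant variables by their *projections on the relevant ones*. By Pythagoras' theorem the change in fit then does not depend on the other coefficients, so the zeros can be found before anything else is known about the estimator. A comparison with oracle least squares then gives the rate and the limiting distribution together. Groups require no extra work.

The ingredients are classical. The orthogonal decomposition is that of Frisch and Waugh (1933). Forcing a minimizer into a set by comparing it with a nearby point of that set is the exact penalty argument of nonsmooth optimization (Clarke, 1983, Proposition 2.4.3). Our second comparison is the usual basic inequality (Bühlmann and van de Geer, 2011), centered at the oracle estimator. The closest relative of our deterministic lemma is the correlation condition of Tropp (2006, 2009) for the unweighted Lasso, which is proved by means of subgradients of a restricted problem. Our contribution is to combine these ideas into a proof that needs only values of the objective function.

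Section 2 sets up the model. Sections 3 and 4 state the two theorems, section 5 compares the proof with earlier ones, and section 6 concludes. The appendix contains the complete proof.

## 2. Model and notation

Throughout, $y_t$ is the stationary solution of (1), and $N$, $p$ and the $B_i$ do not vary with the sample size $T$. Collect the lags in $Z_t=(y_{t-1}',\dots,y_{t-p}')'$, and put $Z=(Z_T,\dots,Z_1)'$ and $X=I_N\otimes Z$. Stacking the observations and the errors equation by equation, in the same time order, gives

$$y=X\beta^*+\epsilon, \tag{2}$$

where $\beta^*\in\mathbb R^{N^2p}$ lists the entries of the $B_i$. In this notation

$$X'X=I_N\otimes\sum_{t=1}^T Z_tZ_t',\qquad X'\epsilon=\sum_{t=1}^T e_t\otimes Z_t. \tag{3}$$

**2.1. Further notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. Given an index set $S$, $x_S$ is the corresponding subvector of a vector $x$, and $Q_S$ is the corresponding principal submatrix of a symmetric matrix $Q$. For the design matrix, $X_S$ consists of the columns in $S$. Least squares on these columns is denoted

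$$\hat\beta^{LS}(S)=(X_S'X_S)^{-1}X_S'y.$$

The active set is $\mathcal A=\{i:\beta_i^*\ne0\}$, and $C=E(Z_tZ_t')$.

## 3. The adaptive Lasso

Fix $\gamma>0$, a sequence $\lambda_T>0$ and an initial estimator $\hat\beta_I$. The adaptive Lasso $\hat\beta$ is the minimizer of

$$L_T(\beta)=\|y-X\beta\|^2+\lambda_T\sum_{i=1}^{N^2p}\hat w_i|\beta_i|,\qquad \hat w_i=|\hat\beta_{I,i}|^{-\gamma}. \tag{4}$$

An initial estimate of zero gives an infinite weight, and we use the convention $\infty\cdot0=0$. The minimizer exists and is unique when $X'X$ is nonsingular. Under the assumptions below this event has probability tending to one, and all estimators may be defined arbitrarily outside it.

**Assumptions**

1. The $e_t$ are i.i.d. with mean zero and finite covariance matrix $\Sigma$.
2. The matrix $C$ is nonsingular.
3. $\det(I_N-\sum_{j=1}^pB_jz^j)\neq0$ for all complex $z$ with $|z|\le1$.
4. $\|\hat\beta_I-\beta^*\|=O_p(T^{-1/2})$.

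Assumptions 2 and 3 are those of Callot and Kock (2013), and the other two are weaker than theirs. They require fourth moments in assumption 1. In assumption 4 they take $\hat\beta_I$ to be least squares, whose error $(X'X)^{-1}X'\epsilon$ is $O_p(T^{-1/2})$ by Lemma 2 in the appendix.

**Theorem 1.** *Under assumptions 1–4, if $\lambda_T/T^{1/2-\gamma/2}\to\infty$ and $\lambda_T/\sqrt T\to0$, the adaptive Lasso has these properties.*

1. *$\sqrt T$-consistency:* $\|\sqrt T(\hat\beta-\beta^*)\|=O_p(1)$.
2. *Oracle (i):* $P(\hat\beta_{\mathcal A^c}=0)\to1$.
3. *Oracle (ii):* $\sqrt T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})\to_d \mathcal N\big(0,[(I_N\otimes C)_{\mathcal A}]^{-1}[\Sigma\otimes C]_{\mathcal A}[(I_N\otimes C)_{\mathcal A}]^{-1}\big)$.
4. *Distance to the oracle:* $\|\hat\beta_{\mathcal A}-\hat\beta^{LS}(\mathcal A)\|=O_p(\lambda_T/T)$.

*Parts 2 and 4 do not require $\lambda_T/\sqrt T\to0$.*

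Parts 1–3 are the conclusions of Theorem 1 in Callot and Kock (2013). By parts 1 and 2, the estimated active set equals $\mathcal A$ with probability tending to one.

We prove parts 2 and 4 first, using only the lower bound on $\lambda_T$. The upper bound enters in the last step, where it makes the distance in part 4 of smaller order than $T^{-1/2}$. Parts 1 and 3 are then inherited from least squares.

## 4. Adaptive group Lasso

Let $G_1,\dots,G_M$ be a fixed partition of $\{1,\dots,N^2p\}$. The active groups are indexed by $\mathcal J=\{j:\beta^*_{G_j}\ne0\}$, and $\mathcal G=\bigcup_{j\in\mathcal J}G_j$. The adaptive group Lasso $\tilde\beta$ is the minimizer of

$$\tilde L_T(\beta)=\|y-X\beta\|^2+\lambda_T\sum_{j=1}^M\tilde w_j\|\beta_{G_j}\|,\qquad \tilde w_j=\|\hat\beta_{I,G_j}\|^{-\gamma}, \tag{5}$$

with the conventions of section 3.

**Theorem 2.** *Under assumptions 1–4, if $\lambda_T/T^{1/2-\gamma/2}\to\infty$ and $\lambda_T/\sqrt T\to0$, the adaptive group Lasso has these properties.*

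1. *$\sqrt T$-consistency:* $\|\sqrt T(\tilde\beta-\beta^*)\|=O_p(1)$.
2. *Oracle (i):* $P(\tilde\beta_{\mathcal G^c}=0)\to1$.
3. *Oracle (ii):* $\sqrt T(\tilde\beta_{\mathcal G}-\beta^*_{\mathcal G})\to_d \mathcal N\big(0,[(I_N\otimes C)_{\mathcal G}]^{-1}[\Sigma\otimes C]_{\mathcal G}[(I_N\otimes C)_{\mathcal G}]^{-1}\big)$.
4. *Distance to the oracle:* $\|\tilde\beta_{\mathcal G}-\hat\beta^{LS}(\mathcal G)\|=O_p(\lambda_T/T)$.

*Parts 2 and 4 do not require $\lambda_T/\sqrt T\to0$.*

Parts 1–3 are the conclusions of Theorem 2 in Callot and Kock (2013). Only two features of the penalty enter the proof. On the active groups it is Lipschitz, with a constant of order $\lambda_T$. On the inactive groups it rises from zero with a slope of order at least $\lambda_TT^{\gamma/2}$. This is why the size of the groups plays no role.

**4.1. Some limitations.** The theorems concern a fixed $\beta^*$ in a fixed dimension, so the warnings of Leeb and Pötscher (2005) about uniformity apply. Theorem 2 does not say that zeros inside an active group are detected. We also do not show that a $\lambda_T$ chosen by an information criterion obeys the rate conditions. Finally, the method relies on the loss being quadratic, whereas the approach of Fan and Li (2001) covers general likelihoods.

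## 5. Competing proofs

The earlier proofs known to us, in VARs or in ordinary regression, take one of three routes. Each needs the limiting behavior of $X'X/T$ and $X'\epsilon/\sqrt T$, as does ours. The difference lies in what is done afterwards.

**5.1. The limiting objective function.** Zou (2006) and Callot and Kock (2013), building on Knight and Fu (2000), rescale the parameter and compute the limit of the objective function. Since this limit is infinite off a subspace, convergence of the minimizers is obtained from epi-convergence theory (Knight, 1999). That shows the irrelevant coefficients to be $o_p(T^{-1/2})$. A separate argument with first order conditions makes them exactly zero.

**5.2. The witness construction.** Here one solves the penalized problem on the true support and verifies that the solution satisfies the subgradient conditions of the full problem. Uniqueness then identifies it with the estimator. Versions appear in Zhao and Yu (2006), Huang et al. (2008), Bach (2008) and Wainwright (2009), and the argument of Tropp (2006, 2009) is related. The regression of the irrelevant on the relevant covariates enters these arguments through the irrepresentable condition. Condition (7) below is a crude Euclidean form of that condition, but we use it without a restricted penalized problem or a dual vector.

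**5.3. The rate first.** This is the route of Fan and Li (2001), and it is the closest competitor. In the version of Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2) it has the four stages listed in the introduction.

To see why it starts with a rate, let $X_1$ and $X_2$ hold the relevant and irrelevant covariates. Let $\beta^o$ and $r$ be the coefficient and residual from regressing $y$ on $X_1$. The sum of squares at $(\beta_1,\beta_2)$ minus that at $(\beta_1,0)$ equals

$$\|X_2\beta_2\|^2-2r'X_2\beta_2+2\beta_2'X_2'X_1(\beta_1-\beta^o).$$

The last term calls for a bound on $\beta_1-\beta^o$. With our comparison point this term does not arise, which removes the first stage. Since we never differentiate the penalty, we also need not check that the relevant coefficients are away from its kinks. Two stages remain, and each is a single inequality, (9) and (10).

| Ingredient | Limiting objective | Witness | Rate first | This paper |
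|---|---|---|---|---|
| Theorem on convergence of minimizers | yes | no | no | no |
| Auxiliary problem other than least squares | yes | yes | no | no |
| Rate for the estimator before the zeros | yes | no | yes | no |
| Derivatives or subgradients of the penalty | yes | yes | yes | no |
| Regression of $X_2$ on $X_1$ | no | yes | no | yes |

Table 5.1. Ingredients of the four proofs.

The modest extra generality of Theorems 1 and 2 has precedents. Audrino and Camponovo (2013) derive the oracle property of the adaptive Lasso with $\gamma=1$ in stationary regressions from limits like those in Lemma 2. For fixed regressors and $\gamma=1$, Amann and Schneider (2018) obtain the rate $\max(T^{-1/2},\lambda_T/T)$, as well as consistent selection for penalties growing faster than $\sqrt T$ but more slowly than $T$.

## 6. Conclusion

For stationary VARs of fixed dimension, both oracle theorems of Callot and Kock (2013) follow from one orthogonal decomposition and two comparisons of the objective function. The time series structure is used only to obtain the two limits that already underlie the theory of least squares. The same proof therefore applies to any linear regression of fixed dimension in which $X'X/T$ has a nonsingular constant limit and $X'\epsilon/\sqrt T$ is asymptotically normal with mean zero, given the same conditions on $\hat\beta_I$ and $\lambda_T$.

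## 7. Proof (appendix)

The first lemma is deterministic. Let $y$ be a vector and $(X_1,X_2)$ a matrix such that the smallest eigenvalue $\kappa$ of $X_1'X_1$ is positive. Regress $y$ and $X_2$ on $X_1$:

$$y=X_1\beta^o+r,\qquad X_2=X_1\Pi+R,\qquad X_1'r=0,\qquad X_1'R=0. \tag{6}$$

Thus $\beta^o=(X_1'X_1)^{-1}X_1'y$ and $\Pi=(X_1'X_1)^{-1}X_1'X_2$.

**Lemma 1.** *Let $a\in[0,\infty)$ and $b\in(0,\infty]$. Suppose that $|f(u)-f(v)|\le a\|u-v\|$ for all $u,v$, that $g(0)=0$, and that $b\|z\|\le g(z)\le\infty$ for all $z$. If*

$$b>2\|X_2'r\|+a\|\Pi\|, \tag{7}$$

*then every minimizer of*

$$L(\beta_1,\beta_2)=\|y-X_1\beta_1-X_2\beta_2\|^2+f(\beta_1)+g(\beta_2)$$

*satisfies $\beta_2=0$ and $\|\beta_1-\beta^o\|\le a/\kappa$.*

*Proof.* By (6) and Pythagoras' theorem,

$$L(\beta_1,\beta_2)=\|X_1(\beta_1+\Pi\beta_2-\beta^o)\|^2+\|r-R\beta_2\|^2+f(\beta_1)+g(\beta_2). \tag{8}$$

Let $(\beta_1,\beta_2)$ be a minimizer, and compare it with $(\beta_1+\Pi\beta_2,0)$. The first term of (8) is the same at both points. For the second term,

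$$\|r-R\beta_2\|^2-\|r\|^2\ge-2r'R\beta_2=-2r'X_2\beta_2.$$

Hence

$$0\ge L(\beta_1,\beta_2)-L(\beta_1+\Pi\beta_2,0)\ge\big(b-2\|X_2'r\|-a\|\Pi\|\big)\|\beta_2\|, \tag{9}$$

and (7) forces $\beta_2=0$. Now compare with $(\beta^o,0)$. By (8),

$$0\ge L(\beta_1,0)-L(\beta^o,0)\ge\kappa\|\beta_1-\beta^o\|^2-a\|\beta_1-\beta^o\|, \tag{10}$$

so $\|\beta_1-\beta^o\|\le a/\kappa$. □

The second lemma records the two standard limits that Callot and Kock (2013) quote from textbooks. We include the usual argument to confirm that second moments suffice. Besides the ergodic theorem, it uses the central limit theorem of Billingsley (1961): *if $\xi_t$ is a strictly stationary and ergodic martingale difference sequence with $E\xi_t^2=\sigma^2<\infty$, then $T^{-1/2}\sum_{t=1}^T\xi_t\to_d\mathcal N(0,\sigma^2)$.*

**Lemma 2.** *Under assumptions 1 and 3, $X'X/T\to_p I_N\otimes C$ and $X'\epsilon/\sqrt T\to_d\mathcal N(0,\Sigma\otimes C)$.*

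*Proof.* By assumption 3, $y_t=\sum_{j\ge0}\Psi_je_{t-j}$ with $\sum_j\|\Psi_j\|<\infty$ (Brockwell and Davis, 1991, Theorem 11.3.1). So $(Z_t,e_t)$ is strictly stationary, ergodic and square integrable, and $Z_t$ is a function of $e_{t-1},e_{t-2},\dots$. The first limit follows from (3) and the ergodic theorem.

Since $e_t$ is independent of its past, for each fixed vector $v$ the sequence $\xi_t=v'(e_t\otimes Z_t)$ is a stationary and ergodic martingale difference sequence with variance $v'(\Sigma\otimes C)v<\infty$. The second limit follows from (3), the central limit theorem above and the Cramér–Wold device. □

*Proof of Theorems 1 and 2.* Theorem 1 is the case of Theorem 2 in which every group has one element, so we prove Theorem 2. We work on the event that $X'X$ is nonsingular and $\hat\beta_{I,G_j}\ne0$ for all $j\in\mathcal J$. Its probability tends to one by Lemma 2 and assumptions 2 and 4.

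Suppose first that $\mathcal G$ and $\mathcal G^c$ are both nonempty. In Lemma 1 take $X_1=X_{\mathcal G}$ and $X_2=X_{\mathcal G^c}$, so that $\beta^o=\hat\beta^{LS}(\mathcal G)$. Let $f$ and $g$ be the parts of the penalty in (5) that belong to the active and the inactive groups. By the triangle inequality they satisfy the conditions of the lemma with

$$a=\lambda_T\sum_{j\in\mathcal J}\tilde w_j,\qquad b=\lambda_T\min_{j\notin\mathcal J}\tilde w_j.$$

Assumption 4 gives

$$\frac a{\lambda_T}\to_p\sum_{j\in\mathcal J}\|\beta^*_{G_j}\|^{-\gamma}<\infty,\qquad \frac{\lambda_T}b=\max_{j\notin\mathcal J}\|\hat\beta_{I,G_j}\|^\gamma=O_p(T^{-\gamma/2}).$$

Lemma 2 and assumption 2 give $\|\Pi\|=O_p(1)$ and $1/\kappa=O_p(1/T)$. Since $y=X_1\beta^*_{\mathcal G}+\epsilon$, (6) and Lemma 2 also give

$$X_2'r=R'r=R'y=R'\epsilon=X_2'\epsilon-\Pi'X_1'\epsilon=O_p(\sqrt T).$$

Therefore

$$\frac{2\|X_2'r\|+a\|\Pi\|}{b}=O_p\Big(\frac{T^{1/2-\gamma/2}}{\lambda_T}\Big)+O_p(T^{-\gamma/2})\to_p0,$$

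and (7) holds with probability tending to one. When it holds, Lemma 1 yields $\tilde\beta_{\mathcal G^c}=0$ and $\|\tilde\beta_{\mathcal G}-\beta^o\|\le a/\kappa$. As $a/\kappa=O_p(\lambda_T/T)$, parts 2 and 4 follow.

By part 4,

$$\sqrt T(\tilde\beta_{\mathcal G}-\beta^*_{\mathcal G})=\Big(\frac{X_1'X_1}T\Big)^{-1}\frac{X_1'\epsilon}{\sqrt T}+O_p\Big(\frac{\lambda_T}{\sqrt T}\Big).$$

Since $\lambda_T/\sqrt T\to0$, Lemma 2 and Slutsky's theorem give part 3. Parts 2 and 3 imply part 1.

If $\mathcal G$ is empty, parts 3 and 4 are vacuous and the same argument uses only (9), with $r=\epsilon$, $R=X$ and $a\|\Pi\|=0$. If $\mathcal G^c$ is empty, part 2 is vacuous and the argument uses only (10), which then needs no condition on $b$. □
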